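# Tight Approximability Bounds for Minimum Congestion Unsplittable Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsplittable shortest path routing (USPR) of a commodity set $K$ in a digraph $D=(V,A)$ sends every commodity along its unique shortest path for some common arc lengths. The problem Min-Con-USPR asks for such a routing with minimum congestion. Bley proved that it is $\mathcal{NP}$-hard to approximate within $|V|^{1-\epsilon}$, gave a $\min\{|A|,|K|\}$-approximation, and asked whether either bound can be improved.

We close this gap. Min-Con-USPR is $\mathcal{NP}$-hard to approximate within each of the factors $(\frac1{16}-\epsilon)|V|^2$, $|A|-7\sqrt{|A|}$, and $|K|-3\sqrt{|K|}$, even in acyclic digraphs and in undirected graphs. A simple algorithm achieves $\min\{|K|,\ |A|-\frac12\sqrt{|A|}+1\}$. Unless $\mathcal P=\mathcal{NP}$, the best polynomial time guarantees are therefore $\Theta(|V|^2)$, $|A|-\Theta(\sqrt{|A|})$, and $(1-o(1))|K|$. In general digraphs with a fixed number $k\ge4$ of commodities, every factor below $k-2$ is $\mathcal{NP}$-hard to achieve.

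We also treat two special cases. With unit demands and arbitrary capacities, the problem is hard to approximate within $\Omega(|V|^2)$ in general digraphs, and within $|V|^{2-\epsilon}$ in acyclic and in undirected graphs. In planar graphs with arbitrary demands it is hard to approximate within $|V|^{1-\epsilon}$. These exponents are optimal.

**Keywords:** Shortest Path Routing, Congestion Minimization, Hardness of Approximation

**Mathematics Subject Classification:** 68Q17, 68W25, 90C27, 05C38, 90B18

## 1 Introduction

In a network that runs a protocol such as OSPF or IS-IS, the operator assigns a length to each link, and the routers forward traffic along shortest paths. If traffic may not be split, these shortest paths must be unique. A single length vector then determines all routes, so the route of one demand restricts the routes of the others. In particular, two routes that pass through the same two nodes in the same order must agree between them.

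The minimum congestion unsplittable shortest path routing problem (Min-Con-USPR) models the choice of lengths. We are given a digraph $D=(V,A)$ with arc capacities and a set $K$ of commodities with demand values. We look for lengths that give every commodity a unique shortest path and make the largest ratio of flow to capacity as small as possible.

The approximability of this problem was first studied by Bley [5]. He proved that it is $\mathcal{NP}$-hard to approximate within $|V|^{1-\epsilon}$ or $|A|^{1/2-\epsilon}$, and he gave algorithms with ratios $|A|$ and $|K|$. He left the quadratic gap between these bounds as an open problem, and to our knowledge neither bound has been improved since. Ben-Ameur and Gourdin [2] and Bodwin [7] investigate which path systems consist of unique shortest paths. Exact methods are developed by Bley [6] and by Benhamiche and Chopin [3]. Bentert and Schmid [4] prove that a variant with waypoints is $\mathcal{NP}$-hard in planar graphs. When traffic is split evenly over shortest paths, Fortz and Thorup [11] exclude approximation factors below $3/2$, and Chiesa, Kindler, and Schapira [8] exclude all constant factors.

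We show that Bley's algorithmic bounds are optimal up to lower order terms. Section 2 fixes the notation and introduces the decision problem from which most of our reductions start.

Section 3 contains the main result: it is $\mathcal{NP}$-hard to approximate Min-Con-USPR within
$$\max\Big\{\big(\tfrac1{16}-\epsilon\big)|V|^2,\ \ |A|-7\sqrt{|A|},\ \ |K|-3\sqrt{|K|}\Big\}.$$
This holds for acyclic digraphs, undirected graphs, and bidirected graphs, where in the last two cases $|A|$ counts undirected links. For general digraphs we raise the constant $\frac1{16}$ to $\frac19$, and we exclude all factors below $|K|-2$ for each fixed $|K|\ge4$.

The reduction builds on two ideas of Bley. His hardness proof [5, Lemma 4.1] uses the fact that a long routing path makes all of its shortcuts unusable. His comparison of routing schemes [5, Proposition 3.1] uses two cut nodes to force quadratically many commodities onto one arc. We let two separate copies of a hard instance decide whether two such nodes can be bypassed. The commodities that encode the hard instance are different from those that suffer the congestion, and they occupy only a negligible fraction of the arcs. We confine them by using widely separated demands and capacities, a device familiar from unsplittable flow [1, 14].

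In Section 4 we sharpen the analysis of Bley's thickest path routing and obtain the ratio $|A|-\frac12\sqrt{|A|}+1$. Thus the order of the second term in our lower bound is also correct. Section 5 deals with unit demands and with planar graphs, each of which needs a different construction. Table 1 collects the results.

| Instances | $\mathcal{NP}$-hard within | Approximable within |
|---|---|---|
| acyclic, undirected, or bidirected | $\lvert A\rvert-7\sqrt{\lvert A\rvert}$ | $\lvert A\rvert-\frac12\sqrt{\lvert A\rvert}+1$ |
| acyclic, undirected, or bidirected | $\lvert K\rvert-3\sqrt{\lvert K\rvert}$ | $\lvert K\rvert$ [5] |
| undirected or bidirected | $(\frac1{16}-\epsilon)\lvert V\rvert^2$ | $\frac14\lvert V\rvert^2$ |
| acyclic | $(\frac1{16}-\epsilon)\lvert V\rvert^2$ | $\frac12\lvert V\rvert^2$ [5] |
| general digraphs | $(\frac19-\epsilon)\lvert V\rvert^2$ | $\lvert V\rvert^2$ [5] |
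| general digraphs, fixed $\lvert K\rvert\ge4$ | $\lvert K\rvert-2-\epsilon$ | $\lvert K\rvert$ [5] |
| unit demands, general digraphs | $\Omega(\lvert V\rvert^2)$ | $\lvert V\rvert^2$ [5] |
| unit demands; acyclic, undirected, or bidirected | $\lvert V\rvert^{2-\epsilon}$ | $\lvert V\rvert^2$ [5] |
| planar; undirected or bidirected | $\lvert V\rvert^{1-\epsilon}$ | $\mathcal O(\lvert V\rvert)$ [5] |

*Table 1: Approximability of Min-Con-USPR.*

## 2 Unsplittable shortest path routings and linkages

All graphs and paths are simple unless stated otherwise, and $[n]:=\{1,\dots,n\}$. Capacities $c_a$, demands $d_{(s,t)}$, and lengths $\lambda_a$ are positive integers. We assume that there is an $(s,t)$-path for every commodity $(s,t)$. A length vector $\lambda$ is called a *metric*.

**Definition 2.1** *A path is a* geodesic *for $\lambda$ if it is the unique shortest path from its first node to its last. The metric $\lambda$ defines a USPR if every commodity $(s,t)\in K$ has a geodesic $\Phi_{(s,t)}$, its* routing path.

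Allowing length zero would give no further routings, since $\lambda$ can be replaced by $|V|\lambda+1$. The flow $f_a$ on an arc $a$ is the total demand of the commodities whose routing paths contain $a$.

> **Problem:** Min-Con-USPR
>
> **Instance:** A digraph $D=(V,A)$ with capacities $c$, and commodities $K\subseteq V\times V$ with demands $d$.
>
> **Solution:** A metric that defines a USPR.
>
> **Objective:** Minimize the congestion $\max_{a\in A}f_a/c_a$.

We write $L(D)$ for the optimal congestion. In the *undirected* version, each edge has one length and one capacity, and the flows in its two directions are added. A *bidirected* instance is a directed one in which every arc has a reverse arc of the same capacity. The two arcs may receive different lengths. In statements about these two classes, $|A|$ denotes the number of edges or of pairs of opposite arcs, respectively.

Our lower bounds on the congestion use only the following well-known property.

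**Lemma 2.2** *Every subpath of a geodesic is a geodesic. Hence two geodesics that both visit $x$ and later $y$ coincide between $x$ and $y$.*

**Proof.** Otherwise we could replace a subpath by a different path that is no longer. The resulting walk is either a different path of no greater length, or it contains a strictly shorter path with the same ends. □

A digraph is *oriented* if it has no pair of opposite arcs. From an instance on an oriented digraph $D$ we obtain an undirected instance $\overline D$ by forgetting the directions. We obtain a bidirected instance $\overleftrightarrow D$ by adding all reverse arcs. A metric is a *witness* for $D$ if it defines a USPR of congestion at most $1$ in $\overline D$ in which every $\Phi_{(s,t)}$ is a directed $(s,t)$-path of $D$. The next lemma lets us treat the three versions together.

**Lemma 2.3** *Let $D$ be oriented.*

*(i) If $D$ has a witness, then $L(D)$, $L(\overline D)$, and $L(\overleftrightarrow D)$ are at most $1$.*

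*(ii) $L(\overleftrightarrow D)\le\min\{L(D),L(\overline D)\}$.*

**Proof.** A USPR in $D$ remains one in $\overleftrightarrow D$ if the reverse arcs are made sufficiently long. A USPR in $\overline D$ yields one of no greater congestion in $\overleftrightarrow D$ if both arcs receive the length of their edge. This proves (ii). A witness defines the same routing in $D$ as in $\overline D$, so (i) follows. □

Most of our reductions start from the following problem.

> **Problem:** Linkage
>
> **Instance:** An oriented digraph $F$, two nonempty sets $Z_0,Z_1$ of *terminals*, and two *exits* $q_0,q_1$. All these nodes are distinct, and each $z\in Z_b$ can reach $q_b$. We call $b$ the *color* of $z$.
>
> **Question:** Is there a *linkage*, that is, a $(z,q_b)$-path $P_z$ for each $b\in\{0,1\}$ and $z\in Z_b$, such that paths of different colors have no common node?

A linkage contains two node-disjoint in-trees $T_0,T_1$, where $T_b$ is rooted at $q_b$ and contains $Z_b$.

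Part (i) of the next lemma is due to Fortune, Hopcroft, and Wyllie [10]. Part (ii) is an oriented form of the hardness of 2-Disjoint Connected Subgraphs, proved by van 't Hof, Paulusma, and Woeginger [12]. We include a proof because we need the orientation.

**Lemma 2.4**

*(i) Linkage is $\mathcal{NP}$-hard for $|Z_0|=|Z_1|=1$.*

*(ii) For acyclic $F$ with $|Z_0|=1$, it is $\mathcal{NP}$-hard to distinguish the case that $F$ has a linkage from the case that not even $\overleftrightarrow F$ has one.*

**Proof.** Part (i) is the directed two node-disjoint paths problem [10]. Subdividing all arcs makes its instances oriented.

For (ii), take a 3-Sat formula with variables $x_1,\dots,x_N$ and clauses $C_1,\dots,C_m$. The nodes of $F$ are $w_0,\dots,w_N$, the $2N$ literals, $z_1,\dots,z_m$, and $q_1$. For each literal $\ell\in\{x_i,\bar x_i\}$ there are arcs $(w_{i-1},\ell)$, $(\ell,w_i)$, and $(\ell,q_1)$. For each $\ell\in C_j$ there is an arc $(z_j,\ell)$. This digraph is acyclic. Put $Z_0=\{w_0\}$, $q_0=w_N$, and $Z_1=\{z_1,\dots,z_m\}$.

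Given a satisfying assignment, route $w_0$ to $w_N$ through the false literals, and route each $z_j$ to $q_1$ through a true literal. This is a linkage in $F$.

Conversely, consider a linkage in $\overleftrightarrow F$. The path $P_{w_0}$ avoids $q_1$ and all $z_j$, so it contains at least one literal of every variable. Hence some assignment makes all literals outside $P_{w_0}$ true. The second node of $P_{z_j}$ is such a literal and belongs to $C_j$. Thus the assignment satisfies every clause. □

## 3 Inapproximability results

All reductions in this paper separate instances of optimal congestion at most $1$ from instances of large optimal congestion. Their demands and capacities are polynomially bounded. They can be made to produce arbitrarily large graphs, so the bounds also apply to asymptotic approximation ratios.

Each construction has two kinds of commodities. The *control commodities* encode the decision problem. The *probes* have demand $1$. If the answer is no, then many probes are forced onto one arc, unless the control commodities already cause large congestion.

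### 3.1 The general problem

Let a Linkage instance with $Z_0=\{w\}$ and an integer $\alpha\ge2$ be given. We form a digraph $H$ from $F$ by adding nodes $s_1,\dots,s_\alpha$, $u_1,\dots,u_\alpha$, and $r$, together with

- the arcs $(s_i,w)$ for $i\in[\alpha]$,
- the *bypass* $(q_0,r)$,
- the *rail*, which is the path $(q_1,u_1,\dots,u_\alpha,r)$, and
- the *shortcuts* $(s_i,u_i)$ for $i\in[\alpha]$.

The capacities in $H$ are
$$c_a:=\begin{cases}\alpha,&\text{if $a$ is a shortcut,}\\ \alpha^4,&\text{if $a$ is the bypass,}\\ |Z_1|\,\alpha^6,&\text{otherwise.}\end{cases}$$
The control commodities are $(s_i,r)$ with demand $\alpha^3$ for $i\in[\alpha]$, and $(z,r)$ with demand $\alpha^6$ for $z\in Z_1$.

Let $H'$ be a disjoint copy of $H$ in which all arcs and commodities are reversed. We write $v'$ for the copy of a node $v$. The digraph $D$ consists of $H$, $H'$, and the *bridges* $(u_i,u_j')$ of capacity $1$, for $i,j\in[\alpha]$. The probes are $(s_i,s_j')$ for $i,j\in[\alpha]$.

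The digraph $D$ is oriented, and it is acyclic if $F$ is. Its size is
$$|V|=4\alpha+2|V(F)|+2,\qquad |A|=\alpha^2+6\alpha+2|A(F)|+4,\qquad |K|=\alpha^2+2\alpha+2|Z_1|.\tag{1}$$

**Lemma 3.1** *If $F$ has a linkage, then $D$ has a witness. If $\overleftrightarrow F$ has no linkage, then $L(\overleftrightarrow D)\ge\alpha^2$.*

**Proof.** Suppose first that $F$ has a linkage, with in-trees $T_0,T_1$. We work in $\overline D$. Call the following edges and their copies in $H'$ *short*: the edges $s_iw$, the edges of $T_0$ and $T_1$, and the rail edges other than $u_\alpha r$. All other edges are *long*. Give the short edges length $1$ and the long edges length $|V|$. Of two paths, one with fewer long edges is then shorter.

The short edges of $H$ form two disjoint trees. The tree $C_0$ contains $T_0$ and all $s_i$. The tree $C_1$ contains $T_1$ and all $u_i$. The node $r$ is joined to each of them by exactly one edge, which is long. Hence every control commodity of $H$ has exactly one path with at most one long edge. For $(s_i,r)$ this path follows $T_0$ and the bypass. For $(z,r)$ it follows $T_1$ and the rail. These paths are geodesics and are directed in $D$. The same holds in $H'$.

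A path from $s_i$ to $s_j'$ contains a bridge. Before its first bridge it must pass from $C_0$ to $C_1$, which takes a long edge. Likewise, it needs a long edge after its last bridge. Its length is therefore at least $3|V|$, with equality only if it consists of three long edges. The only long edges at $s_i$ and $s_j'$ are their shortcuts. Thus
$$\Phi_{(s_i,s_j')}=(s_i,u_i,u_j',s_j').$$

In this routing each bridge carries flow $1$, each shortcut carries $\alpha$, and each bypass carries $\alpha^4$. Every other edge carries at most $|Z_1|\alpha^6$. So the metric is a witness.

Now suppose that $\overleftrightarrow F$ has no linkage, and that some USPR in $\overleftrightarrow D$ has congestion less than $\alpha^2$. We derive a contradiction in three steps.

*Step 1: the shape of the control paths.* By the choice of demands, no control commodity uses a shortcut or a bridge in either direction. Moreover, no commodity $(z,r)$ with $z\in Z_1$ uses the bypass. Hence $\Phi_{(z,r)}$ consists of a $(z,q_1)$-path in $\overleftrightarrow F$ followed by the whole rail. The path $\Phi_{(s_i,r)}$ consists of the arc $(s_i,w)$, a path in $\overleftrightarrow F$, and then either the bypass or the whole rail.

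*Step 2: every $\Phi_{(s_i,r)}$ uses the rail.* Suppose that $\Phi_{(s_i,r)}$ ends with the bypass. It enters $r$ by a different arc than the paths $\Phi_{(z,r)}$, $z\in Z_1$. By Lemma 2.2, it has no node other than $r$ in common with any of them. The parts of these paths inside $\overleftrightarrow F$ then form a linkage, which is impossible.

Consequently, for all $i,k\in[\alpha]$ there is a geodesic from $s_i$ to $u_k$, and it contains $q_1$. By symmetry, for all $l,j\in[\alpha]$ there is a geodesic from $u_l'$ to $s_j'$, and it contains $q_1'$.

*Step 3: all probes share a bridge.* The path $\Phi_{(s_i,s_j')}$ contains some bridge $(u_k,u_l')$. By Step 2 and Lemma 2.2, it visits $q_1$ before this bridge and $q_1'$ after it. So all $\alpha^2$ probes contain the same subpath from $q_1$ to $q_1'$. This subpath contains a bridge, whose congestion is then at least $\alpha^2$. □

**Theorem 3.2** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate Min-Con-USPR within*
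$$\max\Big\{\big(\tfrac1{16}-\epsilon\big)|V|^2,\ \ |A|-7\sqrt{|A|},\ \ |K|-3\sqrt{|K|}\Big\}.$$
*This holds for acyclic digraphs, for undirected graphs, and for bidirected graphs.*

**Proof.** Apply the construction to the instances of Lemma 2.4(ii), with
$$\alpha:=M\big(2|V(F)|+2|A(F)|+4\big)$$
for a constant integer $M\ge1$. This takes polynomial time. By Lemmas 3.1 and 2.3, it is $\mathcal{NP}$-hard to distinguish optimal congestion at most $1$ from optimal congestion at least $\alpha^2$, for each of $D$, $\overline D$, and $\overleftrightarrow D$.

From (1) we get $\alpha^2<|A|\le\alpha^2+7\alpha$ and $\alpha^2<|K|\le\alpha^2+3\alpha$. Hence
$$\alpha^2>|A|-7\sqrt{|A|}\qquad\text{and}\qquad\alpha^2>|K|-3\sqrt{|K|}.$$
Finally, $|V|\le(4+1/M)\alpha$. So $\alpha^2>(\frac1{16}-\epsilon)|V|^2$ if $M$ is large enough. □

If directed cycles are allowed, the sources of the probes can also serve as their destinations.

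**Theorem 3.3** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate Min-Con-USPR in general digraphs within $(\frac19-\epsilon)|V|^2$.*

**Proof.** In the digraph $D$ used for Theorem 3.2, merge $s_i$ with $s_i'$ and delete the probe $(s_i,s_i')$, for every $i$. The new digraph has at most $(3+1/M)\alpha$ nodes and $\alpha(\alpha-1)$ probes.

Each merged node is entered only by arcs of $H'$ and left only by arcs of $H$. Thus every path of a probe still contains a bridge. Call a path *new* if it has a merged node in its interior. A new path of a control commodity contains a bridge. A new path of a probe splits into at least two paths of $D$, each from some $s_i$ to some $s_j'$.

If $F$ has a linkage, keep the lengths from Lemma 3.1. A new path of a control commodity has at least two long arcs, namely a bridge and an arc at $r$ or $r'$. A new path of a probe has at least six. So the routing paths do not change, and the congestion is at most $1$.

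If $\overleftrightarrow F$ has no linkage, suppose that a USPR has congestion less than $\alpha(\alpha-1)$. The control commodities avoid the bridges and hence use no new paths. Steps 1 to 3 apply as before and put all $\alpha(\alpha-1)$ probes on one bridge, a contradiction. For large $M$ we have $\alpha(\alpha-1)>(\frac19-\epsilon)|V|^2$. □

### 3.2 A fixed number of commodities

If only the number of commodities matters, one copy of the Linkage instance suffices.

**Theorem 3.4** *Let $k\ge4$ be fixed. In general digraphs with $k$ commodities, it is $\mathcal{NP}$-hard to approximate Min-Con-USPR within any factor less than $k-2$.*

**Proof.** Let $\alpha:=k-2$, and take an instance of Lemma 2.4(i) with $Z_b=\{z_b\}$. Add to $F$

- the path $(s_1,\dots,s_\alpha,z_0)$,
- the bypass $(q_0,r)$ and the rail $(q_1,u_1,\dots,u_\alpha,r)$, and
- the arcs $(s_i,u_i)$ and $(u_i,t)$ for $i\in[\alpha]$, where $t$ is a further new node.

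The arcs in the last item have capacity $1$, the bypass has capacity $\alpha$, and all other arcs have capacity $\alpha^2$. The control commodities are $(s_1,r)$ with demand $\alpha$ and $(z_1,r)$ with demand $\alpha^2$. The probes are $(s_i,t)$ for $i\in[\alpha]$.

Suppose that there is a linkage. Give length $|V|$ to the arcs $(s_i,u_i)$ and to the arcs of $F$ outside the linkage. Give length $1$ to all other arcs. Each control commodity has exactly one path of unit arcs, which is therefore a geodesic. For $(s_1,r)$ it ends with the bypass, and for $(z_1,r)$ with the rail. Every $(s_i,t)$-path contains an arc of length $|V|$, and $(s_i,u_i,t)$ is the only one with fewer than three arcs. So it is a geodesic, too. The congestion is $1$.

Suppose that there is no linkage and that a USPR has congestion less than $\alpha$. Then $\Phi_{(z_1,r)}$ avoids the bypass and ends with the rail. The path $\Phi_{(s_1,r)}$ avoids all arcs of capacity $1$, so it starts with $(s_1,\dots,s_\alpha,z_0)$. If it ended with the bypass, Lemma 2.2 would yield a linkage. Hence it ends with the whole rail, and the geodesic from any $s_i$ to any $u_l$ contains $q_1$. Every probe visits some $u_l$ and thus visits $q_1$. All $\alpha$ probes therefore enter $t$ by the same arc, a contradiction. □

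## 4 An approximation algorithm

Bley's algorithm ThickestPath [5, Section 5.1] routes every commodity on a path whose smallest capacities are lexicographically as large as possible. Once ties between capacities are broken, this routing is induced by the following metric. By a *link* we mean an arc, an edge, or a pair of opposite arcs, according to the version of the problem.

> **Algorithm 4.1** CapacityOrder
>
> 1. Number the links $a_1,\dots,a_{|A|}$ in order of non-increasing capacity.
> 2. Return the metric $\lambda_{a_i}:=2^i$.

The guarantee $|K|$ below is Bley's. He obtained the guarantee $|A|$ with a second algorithm based on linear programming.

**Theorem 4.1** *CapacityOrder approximates Min-Con-USPR within*
$$\min\big\{|K|,\ |A|-\tfrac12\sqrt{|A|}+1\big\}.$$
*In undirected and in bidirected graphs, its ratio is also at most $|V|^2/4$.*

**Proof.** Different paths with the same ends have different lengths, so $\lambda$ defines a USPR. Let $L$ be the optimal congestion. Fix an arc or edge $e$ with $f_e>0$, and put $\rho:=f_e/(Lc_e)$. We show that $\rho\le|K|$ and that, for some integer $\tau\ge1$,
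$$\rho\le\tau^2\qquad\text{and}\qquad\rho\le|A|-\tfrac12(\tau-1).\tag{2}$$
This implies the first claim. Indeed, if $\tau\ge\sqrt{|A|}-1$, the second inequality gives $\rho\le|A|-\frac12\sqrt{|A|}+1$. Otherwise the first gives $\rho\le|A|-2\sqrt{|A|}+1$.

*Digraphs.* Let $e=a_i$. Call $a_1,\dots,a_{i-1}$ *thick* and the other arcs *thin*. Thin arcs have capacity at most $c_e$, and all thick arcs together are shorter than $e$. Let $K_e$ be the set of commodities routed through $e$. For $k\in K_e$, let $P_k^*$ be its path in a fixed optimal routing.

Each $P_k^*$ contains a thin arc, since otherwise it would be shorter than $\Phi_k$. Hence $d_k\le Lc_e$, and $\rho\le|K_e|\le|K|$. Let $S$ and $T$ be the sets of sources and destinations of $K_e$, and put $\tau:=\max\{|S|,|T|\}$. Then $\rho\le\tau^2$. After reversing all arcs and commodities if necessary, we may assume that $\tau=|S|$.

Let $S'$ consist of the nodes of $S$ that are neither the tail of $e$ nor incident to a thick arc. Then $|S'|\ge\tau-1-2(i-1)$. Let $s\in S'$. The routing paths of all commodities in $K_e$ with source $s$ visit the tail of $e$. By Lemma 2.2 they start with the same arc $g_s$, which is thin and different from $e$.

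Give weight $\omega_a=\frac12$ to the arcs $g_s$ with $s\in S'$, weight $1$ to the other thin arcs, and weight $0$ to the thick arcs. The total weight is
$$|A|-(i-1)-\tfrac12|S'|\le|A|-\tfrac12(\tau-1).$$

We claim that $\omega(P_k^*)\ge1$ for all $k\in K_e$. If not, then $P_k^*$ has exactly one thin arc, and this arc is some $g_s$. No thick arc enters $s$, so $s$ is the source of $k$. But then
$$\lambda(P_k^*)<\lambda_{g_s}+\lambda_e\le\lambda(\Phi_k),$$
a contradiction. With $f^*$ denoting the flow of the optimal routing, we obtain
$$f_e\le\sum_{k\in K_e}d_k\,\omega(P_k^*)\le\sum_{a\in A}\omega_af_a^*\le Lc_e\sum_{a\in A}\omega_a.$$
This proves (2).

*Undirected and bidirected graphs.* We may assume that the graph is connected. Consider the minimum spanning tree for $\lambda$. A link outside this tree has a larger index than every link on the tree path between its ends, so it is longer than that path. Hence all routing paths lie in the tree.

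Removing the link of $e$ splits the tree into node sets $U$ and $W$. Every link between $U$ and $W$ has capacity at most $c_e$. Every commodity routed through $e$ must cross this cut in the optimal routing too, and in the bidirected case it must do so in the direction of $e$. Therefore $\rho\le|K|$, and $\rho$ is at most the number of links in the cut. The other $|V|-2$ tree links are not in the cut, so
$$\rho\le\min\{|U||W|,\ |A|-|V|+2\}.$$
This gives $\rho\le|V|^2/4$, and it gives (2) with $\tau:=\max\{|U|,|W|\}$. □

Theorems 3.2 and 4.1 together answer Bley's question.

**Corollary 4.2** *Assume $\mathcal P\ne\mathcal{NP}$. For the directed and for the undirected Min-Con-USPR problem, the best polynomial time guarantee is $\Theta(|V|^2)$ in terms of the nodes, $|A|-\Theta(\sqrt{|A|})$ in terms of the links, and $(1-o(1))|K|$ in terms of the commodities.*

## 5 Special cases

### 5.1 Min-Con-USPR with unit demands

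The construction of Section 3.1 uses three widely separated demand values. We now show that the exponent $2$ persists when all demands are equal to $1$. Such instances satisfy the no-bottleneck condition $d_{\max}\le c_{\min}$.

As in [5, Proposition 3.3], a demand of $\alpha^2$ can be simulated with $2\alpha$ pendant nodes. The larger demands of Section 3.1 would need too many nodes, so we can no longer prescribe which color takes the wrong exit. We therefore treat the two colors symmetrically and use six copies of the Linkage instance, connected so that every combination of failures is detected. To spread the probes when a linkage exists, we use strictly convex lengths under which straight lines are unique shortest paths. This idea is familiar from lower bounds for distance preservers [9].

Let a Linkage instance and an integer $\alpha\ge2$ be given. Put $Z:=Z_0\cup Z_1$ and $\kappa:=\max\{|Z_0|,|Z_1|\}$. The digraph $H$ now consists of $F$, a node $r$, and

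- a *rail* $R_b=(q_b,u_{b,1},\dots,u_{b,3\alpha},r)$ for each $b\in\{0,1\}$,
- a *feeder* $(s_{z,1},\dots,s_{z,\alpha},z)$ for each $z\in Z$,
- *pendant arcs* $(y_{z,i},s_{z,1})$ and $(r,r_j)$ for $z\in Z$ and $i,j\in[\alpha]$, and
- *shortcuts* $(s_{z,i},u_{1-b,k})$ for $b\in\{0,1\}$, $z\in Z_b$, $i\in[\alpha]$, and $k\in[3\alpha]$.

Thus the shortcuts lead from each feeder to the rail of the other color. The control commodities are $(y_{z,i},r_j)$ for $z\in Z$ and $i,j\in[\alpha]$.

The digraph $D$ contains two *left* copies $H^g$, indexed by $g\in\{0,1\}$. It also contains four *right* copies $H^\sigma$, indexed by $\sigma=(\sigma_0,\sigma_1)\in\{0,1\}^2$, in which all arcs and commodities are reversed. Superscripts indicate the copy to which a node belongs. For each of the eight pairs $(g,\sigma)$ we add

- the *bridges* $(u^g_{1-\sigma_g,k},\,u^\sigma_{1-g,l})$ for $k,l\in[3\alpha]$, and
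- the probes $(s^g_{z,i},\,s^\sigma_{z',j})$ for $z\in Z_{\sigma_g}$, $z'\in Z_g$, and $i,j\in[\alpha]$.

All demands are $1$. Shortcuts and bridges have capacity $2\kappa^2$, and all other arcs have capacity $|K|$. The digraph $D$ is oriented, it is acyclic if $F$ is, and
$$|V|=6\big(|V(F)|+1+7\alpha+2\alpha|Z|\big).\tag{3}$$

**Lemma 5.1** *If $F$ has a linkage, then $D$ has a witness. If $F$ has no linkage, then $L(D)\ge\alpha^2/(2\kappa^2)$. If $\overleftrightarrow F$ has no linkage, then $L(\overleftrightarrow D)\ge\alpha^2/(2\kappa^2)$.*

**Proof.** Suppose that $F$ has a linkage with in-trees $T_0,T_1$. We work in $\overline D$. In every copy, call the following edges *short*: the pendant edges, the feeder edges, the edges of $T_0$ and $T_1$, and the rail edges not incident to $r$. All other edges are *long*.

Put $B:=3\alpha^2$ and $\Delta:=B|V|$. Short edges get length $B$. Long edges get length $\Delta$, with two exceptions:

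- a shortcut between feeder position $i$ and rail position $k$ gets length $\Delta+(3i-k)^2$;
- a bridge between rail positions $k$ and $l$ gets length $\Delta+(k-l)^2$.

In each copy the short edges form three disjoint trees. One is the star at $r$. The others are $C_0$ and $C_1$, where $C_b$ contains $T_b$, the path $R_b-r$, and the feeders of color $b$ with their pendant nodes. Exactly one edge joins $C_b$ to the star, and its length is $\Delta$. Hence each control commodity has exactly one path of length less than $2\Delta$. This path is directed and contains no shortcut or bridge.

Consider any path for the probe $(s^g_{z,i},s^\sigma_{z',j})$. It contains an odd number of bridges. If it contains just one, then this bridge joins $H^g$ to $H^\sigma$. In each of these two copies, the end of the bridge and the end of the path lie in different trees. So in every case the path has at least three long edges.

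If the path has more than three edges, its length is thus at least $3\Delta+B$. If it has exactly three, they are a shortcut, a bridge, and a shortcut, because the only long edges at its ends are shortcuts. Its length is then
$$3\Delta+(3i-k)^2+(k-l)^2+(l-3j)^2,$$
where $k$ and $l$ are the rail positions that it uses. The three differences sum to $3(i-j)$. The sum of their squares is therefore smallest exactly when they are all equal, that is, for
$$k=2i+j,\qquad l=i+2j.\tag{4}$$
These positions lie in $[3\alpha]$ and give length $3\Delta+3(i-j)^2<3\Delta+B$. So the directed path given by (4) is a geodesic.

We now count the probes on each edge, using (4).

- A shortcut in a left copy determines $g,z,i,j$. This leaves two choices of $\sigma$ and at most $\kappa$ choices of $z'$.
- A shortcut in a right copy determines $\sigma,z',g,i,j$. This leaves at most $\kappa$ choices of $z$.
- A bridge determines $g,\sigma,i,j$. This leaves at most $\kappa^2$ choices of $(z,z')$.

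All these flows are at most $2\kappa^2$, and no flow exceeds $|K|$. Hence the metric is a witness.

We prove the other two claims together. Let $(F^+,D^+)$ be either $(F,D)$ or $(\overleftrightarrow F,\overleftrightarrow D)$. Suppose that $F^+$ has no linkage and that a USPR in $D^+$ has congestion less than $\alpha^2/(2\kappa^2)$. Then no shortcut or bridge, in either direction, carries $\alpha^2$ commodities.

Fix a left copy. For $z\in Z$, the $\alpha^2$ control commodities of $z$ all visit $s_{z,1}$ and later $r$. They share a geodesic $Q_z$ between these nodes, which therefore contains no shortcut or bridge. So $Q_z$ consists of the feeder of $z$, a path in $F^+$, and one whole rail. If every $Q_z$ ended with the rail of the color of $z$, then by Lemma 2.2 paths of different colors would meet only in $r$. This would give a linkage in $F^+$.

Hence for some $b$ and some $z\in Z_b$, the path $Q_z$ ends with $R_{1-b}$. Call such a terminal *misrouted*. The path $Q_z$ visits first the tail and then the head of every shortcut leaving the feeder of $z$, but it uses none of these shortcuts. By Lemma 2.2, no routing path uses one of them in this direction. Every probe starting at some $s_{z,i}$ therefore passes through $z$. Symmetrically, every right copy has a misrouted terminal $z'$, and every probe ending at some $s_{z',j}$ in that copy passes through $z'$.

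Choose one misrouted terminal in each left copy. Let $\sigma_0$ and $\sigma_1$ be the colors of the terminals chosen in $H^0$ and $H^1$, and put $\sigma:=(\sigma_0,\sigma_1)$. Choose a misrouted terminal $z'$ in $H^\sigma$, and let $g$ be its color. Let $z$ be the terminal chosen in $H^g$.

Then $z\in Z_{\sigma_g}$ and $z'\in Z_g$, so all $\alpha^2$ pairs $(s^g_{z,i},s^\sigma_{z',j})$ are probes. Their routing paths all visit $z$ in $H^g$ and later $z'$ in $H^\sigma$. By Lemma 2.2 they share a bridge, a contradiction. □

**Theorem 5.2** *Let all demands be equal to $1$, with arbitrary capacities allowed.*

*(i) In general digraphs, it is $\mathcal{NP}$-hard to approximate Min-Con-USPR within $|V|^2/11000$.*

*(ii) In acyclic digraphs, undirected graphs, and bidirected graphs, it is $\mathcal{NP}$-hard to approximate Min-Con-USPR within $|V|^{2-\epsilon}$, for every $\epsilon\in(0,1)$.*

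**Proof.** For (i), use Lemma 2.4(i) with $\alpha\ge|V(F)|+1$. Then $\kappa=1$, and (3) gives $|V|\le72\alpha$. The gap in Lemma 5.1 is $\alpha^2/2\ge|V|^2/10368$.

For (ii), use Lemmas 2.4(ii) and 2.3. Let $p:=|V(F)|$ and $\alpha:=p^\gamma$ for a constant integer $\gamma\ge4/\epsilon$. Then $|V|=\mathcal O(p^{\gamma+1})$, while the gap is at least $p^{2\gamma-2}/2$. Since $2\gamma-2>(\gamma+1)(2-\epsilon)$, the gap exceeds $|V|^{2-\epsilon}$ for all large $p$. □

### 5.2 Min-Con-USPR in planar graphs

Planar graphs have $\mathcal O(|V|)$ links, so Theorem 4.1 gives a linear approximation ratio. To show that this exponent is optimal, we use probes to prevent a single control commodity from turning at prescribed nodes. We reduce from a problem of Kratochvíl, Lubiw, and Nešetřil.

**Theorem 5.3 ([13])** *Given a graph $F$ drawn in the plane and two distinct nodes $x,y$, it is $\mathcal{NP}$-complete to decide whether $F$ has an $(x,y)$-path no two of whose edges cross.*

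As usual, edges are drawn as simple curves that pass through no node, and every common interior point is a proper crossing of exactly two edges. The drawing is given by the plane multigraph $F^\times$ that has a node of degree four at each crossing. We may assume that $x$ and $y$ are connected in $F$.

Call a path of $F^\times$ *straight* if it uses two opposite edges at every crossing that it visits. The noncrossing $(x,y)$-paths of $F$ correspond exactly to the straight $(x,y)$-paths of $F^\times$.

**Theorem 5.4** *For every $\epsilon\in(0,1)$, it is $\mathcal{NP}$-hard to approximate Min-Con-USPR within $|V|^{1-\epsilon}$ in undirected planar graphs and in bidirected planar graphs.*

**Proof.** We begin with the undirected case. Let $\alpha\ge2$. At each crossing $v$ of $F^\times$ we build the following *gadget*.

Let $e_0,\dots,e_3$ be the edges at $v$ in cyclic order, with indices taken modulo $4$. Subdivide each $e_h$ near $v$ by the nodes
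$$u_{h,1},\dots,u_{h,\alpha},\ s_{h,1},\dots,s_{h,\alpha},$$
listed in order of increasing distance from $v$. The path from $v$ to $s_{h,\alpha}$ is *arm $h$*, and the four arms form the *star*. For each $h$, add a node $t_h$. For each $h$ and each $i\in[\alpha]$, add the *rung* $s_{h,i}u_{h+1,i}$ and the *spoke* $u_{h+1,i}t_h$.

The graph stays planar. The rungs with index $h$ can be nested in the sector between arms $h$ and $h+1$. The node $t_h$ can be placed in the face bounded by arms $h+1$ and $h+2$ and the rung $s_{h+1,1}u_{h+2,1}$. The boundary of this face contains all neighbors of $t_h$. Each edge of $F^\times$ leaves exactly one edge outside all gadgets, which we call its *outer edge*.

Rungs and spokes have capacity $1$, and all other edges have capacity $\alpha$. The only control commodity is $(x,y)$, with demand $\alpha$. Each gadget has the probes $(s_{h,i},t_h)$ for all $h$ and $i$.

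Suppose first that there is no straight $(x,y)$-path, and that a USPR has congestion less than $\alpha$. The path $\Phi_{(x,y)}$ uses no rung or spoke, so it is a subdivided path of $F^\times$. As it is not straight, it contains two consecutive arms $h$ and $h+1$ of some crossing $v$. For all $i$ and $k$, the geodesic between $s_{h,i}$ and $u_{h+1,k}$ then contains $v$. Every probe $(s_{h,i},t_h)$ visits some $u_{h+1,k}$ and hence visits $v$. These $\alpha$ probes therefore share a spoke, a contradiction.

Now suppose that $P$ is a straight $(x,y)$-path. Put $B:=4\alpha(\alpha+1)$ and define
$$\lambda_e:=\begin{cases}B,&\text{if $e$ lies on an arm,}\\ B(\alpha+2i)-2i,&\text{if $e$ is a rung $s_{h,i}u_{h+1,i}$,}\\ B(5\alpha-k)+k,&\text{if $e$ is a spoke $u_{h+1,k}t_h$,}\\ 7B\alpha,&\text{if $e$ is an outer edge of $P$.}\end{cases}$$
Every other outer edge gets a length greater than that of the whole subdivided path $P$.

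Each spoke is longer than $4B\alpha$. The rung $s_{h,i}u_{h+1,i}$ saves $2i$ compared with the star path between its ends. All rungs of a gadget together save $B$.

Consider a path inside a gadget that uses no spoke. Replacing each rung by its star path gives a walk in the star. If this walk is not a path, then its length exceeds the star distance between its ends by at least $2B$. In that case the original path is longer than the star path. So for a shortest spoke-free path in the gadget, the walk is a path and visits $v$ at most once. A shortest spoke-free path is thus the star path with at most one segment replaced by a rung. This has two consequences.

(a) No rung joins opposite arms. Hence the star path between the tips of two opposite arms is the unique shortest path between them inside the gadget. Indeed, its length is $4B\alpha$, which is less than that of any spoke.

(b) The unique shortest spoke-free path from $s_{h,i}$ to $u_{h+1,k}$ inside the gadget uses the rung at position $\min\{i,k\}$. Together with the spoke to $t_h$, it has length
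$$B(\alpha+i+k)-2\min\{i,k\}+B(5\alpha-k)+k\;=\;B(6\alpha+i)-i+|k-i|.$$

The last expression is smallest exactly for $k=i$, where it is less than $7B\alpha$. Paths with an outer edge or with two spokes are longer. So $(s_{h,i},u_{h+1,i},t_h)$ is a geodesic.

A shortest $(x,y)$-path uses no outer edges other than those of $P$. After contracting the gadgets, these edges form the simple path $P$. A shortest $(x,y)$-path therefore uses all of them in order and passes through each gadget on $P$ between the tips of opposite arms. By (a), it is the subdivided path $P$. Thus $\lambda$ defines a USPR of congestion $1$.

Let $p:=|V(F^\times)|$ and $\alpha:=p^\gamma$ for a constant integer $\gamma\ge1/\epsilon$. The graph has at most $p(8\alpha+5)=\mathcal O(p^{\gamma+1})$ nodes. Since $\gamma>(\gamma+1)(1-\epsilon)$, the gap $\alpha$ exceeds $|V|^{1-\epsilon}$ for all large $p$.

For the bidirected case, replace each edge by two opposite arcs and add the reversed probes $(t_h,s_{h,i})$. If a straight path exists, the same lengths in both directions give congestion $1$. Otherwise, a routing of congestion less than $\alpha$ would again send the control commodity through two consecutive arms $h$ and $h+1$. If it visits arm $h$ first, the $\alpha$ probes ending at $t_h$ share their last arc. If it visits arm $h+1$ first, the $\alpha$ probes starting at $t_h$ share their first arc. Both cases give a contradiction. □

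## 6 Concluding remarks

Unless $\mathcal P=\mathcal{NP}$, the guarantees $|A|$ and $|K|$ for Min-Con-USPR cannot be improved by any constant factor, and the best guarantee in terms of the nodes is quadratic. The exponent $2$ remains optimal for unit demands, while the optimal exponent in planar graphs is $1$. Our lower bounds on the congestion use only the fact that two routing paths agree between nodes that they visit in the same order. They therefore also apply to algorithms that may return any path system with this property, whether or not a metric induces it.

The leading constant in terms of $|V|^2$ remains open. It lies between $\frac1{16}$ and $\frac14$ for undirected graphs, and between $\frac19$ and $1$ for digraphs. We also do not know whether the $\epsilon$ can be removed from the exponents in Theorems 5.2(ii) and 5.4. Finally, all our constructions use at least two different capacities, so they do not determine the approximability of the problem with uniform capacities.
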